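\documentclass[12pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Profile Adjusted Blockwise Empirical Likelihood\\ With More Parameters Than Blocks\\ For Weakly Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockwise empirical likelihood breaks down at the true parameter when the number $q$ of estimating equations approaches the number $Q$ of blocks, because zero leaves the convex hull of the block sums. We show that profiling out nuisance parameters can remove this obstruction. Throughout, the blocks do not overlap and the degrees of freedom $d$ of the test are fixed. For linear estimating equations with strictly exogenous controls and instruments, a finite sample inequality compares the profile ratio, adjusted or not, with a $d$-dimensional oracle ratio. The controls enter the bound only through the largest block leverage. For strongly mixing errors and short memory Gaussian regressors, it yields Wilks' theorem whenever $q=o(n)$, even if $q/Q\to\infty$, and this rate is sharp. For regular nonlinear equations whose nuisance part is monotone, we obtain Wilks' theorem for $q=o(n^{1/2})$, which is sharp in general. The range extends to $q=o(n/\log^3n)$ in index models whose tested regressors carry independent sub-Gaussian noise. Finally, for the linear model with $q$ proportional to $n$ and blocks of length $o(n^{1/2})$, we find the limit law and give a feasible Bartlett-type correction, under conditions that can be checked from the design.
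\end{abstract}

\section{Introduction}

The appeal of empirical likelihood rests on Wilks' theorem: the log likelihood ratio has a $\chi^2$ limit, and nuisance parameters can be removed by profiling (Owen, 1990, 1991; Qin and Lawless, 1994). Kitamura (1997) carried both facts over to weakly dependent data by placing the weights on $Q$ blocks instead of on the $n$ observations. The method needs zero to lie in the convex hull of the estimating functions. Tsao (2004) showed that this caps the coverage probability, and Zhang and Shao (2016) studied the cap for time series, where $Q$ is much smaller than $n$. Wang and Polonik (2019) added the pseudo-observation of Chen, Variyath and Abraham (2008) to the blocks. The aim of their adjusted blockwise empirical likelihood (ABEL) was reliable inference from dependent data with many parameters, and they used it to test single coefficients in a time series regression. Their theorems keep the dimension fixed, so the question behind their proposal remains: how many parameters can such a test tolerate?

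Existing theory suggests that the answer is far fewer than $Q$. Growth rates of the dimension were studied by Hjort, McKeague and Van Keilegom (2009), by Chen, Peng and Qin (2009), and recently in arXiv:2612.22418. Leng and Tang (2012) allowed a growing number of estimated parameters. The work closest to ours is Chang, Chen and Chen (2015), which treats blocks of dependent data with $q$ estimating equations, where $q$ grows more slowly than $Q$. The usual analysis expands the Lagrange multiplier near the true parameter and inverts the sample covariance matrix of the blocks, so it cannot pass $q=Q$. Chang, Chen, Tang and Wu (2021) pointed out that the existing analysis of the profile ratio does not extend to high dimensions, and replaced profiling by a projection of the estimating equations. For independent data with many regressors, Matsushita and Otsu (2021) used a jackknife version of empirical likelihood. To our knowledge, no limit theorem for the ordinary profile ratio is available when $q>Q$.

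We show that the relevant comparison is between $q$ and $n$, rather than between $q$ and $Q$. We consider non-overlapping blocks, a fixed number $d$ of degrees of freedom, and an adjustment parameter $a=o(Q)$, which is the range of Wang and Polonik (2019). For linear equations with strictly exogenous controls and instruments, the profile ratio behaves like a $d$-dimensional ratio as soon as the largest block leverage is small. With mixing errors and short memory Gaussian regressors, Wilks' theorem therefore holds for $q=o(n)$. One may take, for example, $Q=n^{2/3}$ blocks and $q=n^{0.9}$ equations. For smooth nonlinear equations with a monotone nuisance part, the sharp range is $q=o(n^{1/2})$. It extends to $q=o(n/\log^3n)$ in index models whose tested regressors carry independent sub-Gaussian noise. When $q$ is proportional to $n$ in the linear model and the blocks are short, the ratio still has a finite limit, which in general is not $\chi^2$. The distortion comes from the leverage of the controls. The adjustment does not remove it, but a Bartlett-type correction does, under a computable condition on the design.

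The proofs exchange the order of two optimizations. We fix the weights, solve for the nuisance parameter, and are left with $d$ nonlinear constraints on the weights. Viewing a profile region as the image of a set of weights goes back to Owen (1990). Linearizing uniformly over that set was used for fixed functionals by Bertail (2006) and by Duchi, Glynn and Namkoong (2021). What is new here is a linearization whose error stays small when the nuisance parameters outnumber the weights.

Section \ref{sec:hull} fixes notation and describes the convex hull constraint. Section \ref{sec:main} contains the oracle inequality and the Wilks theorems. Section \ref{sec:bart} treats proportional dimension and the correction. Section \ref{sec:app} verifies the conditions for stochastic regressors, and Section \ref{sec:concl} concludes. All proofs are in Section \ref{sec:proofs}.

\section{Profile empirical likelihood and the convex hull constraint}\label{sec:hull}

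Let $g_t(\theta)\in\R^q$, $t=1,\dots,n$, be estimating functions for $\theta=(\beta,\eta)\in\R^p$. We test $H_0:\beta=\beta_0$, where $\beta\in\R^r$. The nuisance parameter $\eta$ ranges over $\R^k$, $k=p-r$, and has true value $\eta_0$. In all limits,
\[
d=q-p+r=q-k\ge1
\]
is fixed, while $k$ and the distribution of the data may change with $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\wedge$ for the minimum. The symbols $C$ and $c_0$ denote positive constants that do not depend on $n$.

Split $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_Q$, and let $M$ be the largest block length. The lengths may differ, as in the progressive scheme of Kim, Lahiri and Nordman (2013). For a tuning parameter $a\ge0$, put
\[
T_i(\theta)=\sum_{t\in B_i}g_t(\theta)\quad(i\le Q),\qquad T_{Q+1}(\theta)=-\frac aQ\sum_{i=1}^QT_i(\theta).
\]
For a positive vector $w$ of any length, let $\phi(w)=2\sum_i(w_i-1-\log w_i)$. The ABEL statistic and its profile are
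\begin{equation}\label{eq:def}
\ell_a(\theta)=\inf\Big\{\phi(w):w\in(0,\infty)^{Q+1},\ \sum_{i=1}^{Q+1}w_iT_i(\theta)=0\Big\},\qquad
\ell_a^*=\inf_\eta\ell_a(\beta_0,\eta),
\end{equation}
with $\inf\emptyset=\infty$. Minimizing over the scale of $w$ forces the weights to average one, so $\ell_a$ is the usual $-2\log$ likelihood ratio. For $a=0$ the last weight can be dropped, and we obtain the unadjusted blockwise statistic. For a $Q\times d$ matrix $Y$ with rows $Y_i^\top$, we also write
\[
\ell(Y)=\inf\{\phi(w):w\in(0,\infty)^Q,\ Y^\top w=0\}.
\]

Suppose that $Q$ random vectors in $\R^q$ are independent, symmetric about zero, and almost surely in general position. By Wendel (1962), their convex hull contains zero in its interior with probability
\begin{equation}\label{eq:wendel}
\pi(Q,q)=1-2^{1-Q}\sum_{j=0}^{q-1}\binom{Q-1}{j}.
\end{equation}
This is the coverage bound studied by Tsao (2004). It tends to zero when $Q\to\infty$ and $\liminf q/Q>1/2$. When $q\ge Q$, the block sums are typically linearly independent, and then $\ell_0(\beta_0,\eta_0)=\infty$. The adjustment makes the statistic finite. However, if $a=o(Q)$, it does not bring the statistic back below a fixed critical value.

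\begin{lemma}\label{lem:adj}
For each $z>0$ there is a constant $C_z$, depending only on $z$, such that for all data, all dimensions, all $\theta$ and all $0\le a\le Q$,
\[
\ell_a(\theta)\le\ell_0(\theta)\qquad\text{and}\qquad \ell_0(\theta)\wedge z\le\ell_a(\theta)\wedge z+C_z\,a/Q .
\]
The same inequalities hold for $\ell_a^*$ and $\ell_0^*$.
\end{lemma}

For means, the first inequality is known from Chen and Huang (2013). Wang and Polonik (2019, Theorem 3.2) use $\ell_a(\hat\theta)$, where $\hat\theta$ minimizes $\ell_0$ under $H_0$. Since $\ell_a^*\le\ell_a(\hat\theta)\le\ell_0^*$, every limit theorem below for $a=o(Q)$ applies to their statistic as well.

\section{Adjusted blockwise empirical likelihood with many nuisance parameters}\label{sec:main}

We begin with the linear model and its estimating functions,
\begin{equation}\label{eq:lin}
y_t=\tilde x_t^\top\beta_0+x_t^\top\eta_0+\varepsilon_t,\qquad
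g_t(\theta)=\binom{v_t}{x_t}\big(y_t-\tilde x_t^\top\beta-x_t^\top\eta\big).
\end{equation}
Here $x_t\in\R^k$ are controls and $v_t\in\R^d$ are instruments. Ordinary regression is the case $v_t=\tilde x_t$, and $d>r$ gives an over-identified model. Let $X$ and $v$ be the matrices with rows $x_t^\top$ and $v_t^\top$, and assume that $(v,X)$ has rank $q$. We treat these matrices as fixed. Stochastic ones are handled by conditioning, so they must be strictly exogenous.

Let $H$ be the orthogonal projection onto the column space of $X$, and let $R=I-H$. Let $V$ be an $n\times d$ matrix whose columns are an orthonormal basis of the column space of $Rv$, and denote its rows by $V_t^\top$. Let $P_i$ be the coordinate projection of $\R^n$ onto $B_i$. Define
\[
h=\max_i\|P_iHP_i\|,\qquad \Omega=\E\,\varepsilon\varepsilon^\top,\qquad Y_i=V^\top P_i\varepsilon\in\R^d .
\]
The number $h$ is the largest block leverage. For blocks of length one it is the maximal leverage of Huber (1973). We call $\ell(Y)$ the oracle statistic. It uses the true errors and the $d$ partialled-out instruments, and it involves no nuisance parameter.

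\begin{theorem}\label{thm:oracle}
In model \eqref{eq:lin}, suppose that the errors have finite second moments. For each $z>0$ there is a constant $C_z$, depending only on $z$, such that for all $\sigma>0$ and $0\le a\le Q$,
\[
\E\Big[\big|\ell_a^*\wedge z-\ell(Y)\wedge z\big|\ 1\{Y^\top Y\succeq\sigma^2I\}\Big]
\le C_z\Big\{\Big(1+\frac{\sqrt{d\|\Omega\|}}{\sigma}\Big)\sqrt h+\frac aQ\Big\}.
\]
\end{theorem}

No relation among $n$, $k$, $Q$ and $M$ is imposed. To pass to a limit, we need only the conditions that make the $d$-dimensional oracle work. Put
\[
\Sigma=V^\top\Omega V,\qquad \Sigma_B=\sum_iV^\top P_i\Omega P_iV,\qquad \mu=\max_i\|P_iV\| .
\]
\begin{enumerate}
\item[A.1] The errors have mean zero, $\Omega\succeq c_0I$, and $\E|\varepsilon_t|^{4c}\le C$ for some $c>1$. Their strong mixing coefficients are bounded by a fixed nonincreasing sequence $\alpha_\varepsilon(j)$ with $\sum_jj^2\alpha_\varepsilon(j)^{1-1/c}<\infty$.
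\item[A.2] $\mu\to0$ and $\Sigma-\Sigma_B\to0$.
\end{enumerate}
Stationarity is not required, so the errors may be both heteroskedastic and autocorrelated. Condition A.2 says that no block dominates the instruments and that the blocks are long enough to capture the dependence.

\begin{theorem}\label{thm:wilks}
In model \eqref{eq:lin}, suppose that A.1 holds and that $h\to0$.
\begin{enumerate}[(i)]
\item If A.2 holds and $a=o(Q)$, then
\[
\ell_a^*\rightarrow_d\chi^2_{q-p+r}.
\]
More generally, if $\varepsilon$ is replaced by $\varepsilon+V\xi$ with a bounded nonrandom $\xi\in\R^d$, then $\ell_a^*=\|\Sigma^{-1/2}(V^\top\varepsilon+\xi)\|^2+o_p(1)$.
\item Let $Q>d$ be fixed. Suppose that $\max_t\|V_t\|\to0$ and $V^\top P_i\Omega P_iV\to\Sigma_i\succ0$ for each $i$. Then $\ell_0^*\rightarrow_d\ell(Z)$ on $[0,\infty]$, where $Z$ has independent rows with laws $N(0,\Sigma_i)$. Moreover, $P\{\ell(Z)<\infty\}=\pi(Q,d)$.
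\end{enumerate}
\end{theorem}

In ordinary regression, the shift $V\xi$ describes a local alternative. Part (i) thus shows that the test has the local power of the least squares Wald test with known variance. Part (ii) shows what remains of the convex hull constraint after profiling: the bound \eqref{eq:wendel} applies in the limit with $d$ in place of $q$.

{\em Nonlinear equations:} Empirical likelihood is unchanged by a nonsingular linear transformation of $g_t$. Suppose that, after such a transformation, $g_t(\beta_0,\eta)$ splits into continuous functions $m_t(\eta)\in\R^d$ and $f_t(\eta)\in\R^k$. Let $\mathcal N$ be a closed ball of fixed radius about $\eta_0$.
\begin{enumerate}
\item[B.1] For all $t,\eta,\eta'$, we have $\{f_t(\eta)-f_t(\eta')\}^\top(\eta'-\eta)\ge0$. With probability tending to one, the sum of these quantities over $t$ is at least $c_0n\|\eta-\eta'\|^2$ for all $\eta,\eta'\in\mathcal N$.
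\item[B.2] $\E\|\sum_{t\in J}f_t(\eta_0)\|^2\le Ck|J|$ for every interval $J\subset\{1,\dots,n\}$.
\item[B.3] The vectors $Y_i=n^{-1/2}\sum_{t\in B_i}m_t(\eta_0)$ satisfy $\sum_iY_i\rightarrow_dN(0,\Sigma_0)$, $Y^\top Y\rightarrow_p\Sigma_0\succ0$ and $\max_i\|Y_i\|\rightarrow_p0$.
\end{enumerate}
The first part of B.1 holds when $f_t$ is the gradient of a concave criterion. Condition B.2 holds when the coordinates of $f_t(\eta_0)$ are centred with uniformly summable autocovariances. Condition B.3 is the standard one in the fixed dimension $d$. Exogeneity is no longer assumed, so lagged responses are allowed. We add one of two further conditions.
\begin{enumerate}
\item[B.4] Each $m_t$ has a derivative $\dot m_t$ at $\eta_0$, and $\E\|\sum_{t\in J}\dot m_t\|_F^2\le Ck|J|$ for every interval $J$. Uniformly on $\mathcal N$,
\[
\sum_t\|m_t(\eta)-m_t(\eta_0)-\dot m_t(\eta-\eta_0)\|\le O_p(n)\,\|\eta-\eta_0\|^2 .
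\]
\item[B.5] $f_t(\eta)=x_t\psi_t(x_t^\top\eta)$ and $m_t(\eta)=\zeta_t\psi_t(x_t^\top\eta)$, where the random functions $\psi_t$ are $C$-Lipschitz and $\|X\|=O_p(n^{1/2})$. For every $n\times d$ matrix $A$, the matrix $\zeta$ with rows $\zeta_t^\top$ satisfies
\[
\E\big[\exp\tr(A^\top\zeta)\mid X,\psi_1,\dots,\psi_n\big]\le\exp(C\|A\|_F^2).
\]
\end{enumerate}
The first bound in B.4 calls for a centred derivative. For stationary data, this is arranged by subtracting $(\E\dot m_t)(\E\dot f_t)^{-1}f_t$ from $m_t$. Condition B.5 describes an index model in which the tested regressors equal a linear function of the controls plus independent sub-Gaussian noise. The noise may be serially correlated.

\begin{theorem}\label{thm:nonlin}
Suppose that B.1--B.3 hold and that $a=o(Q)$.
\begin{enumerate}[(i)]
\item If B.4 holds and $k=o(n^{1/2})$, then $\ell_a^*\rightarrow_d\chi^2_{q-p+r}$.
\item If B.5 holds and $k=o(n/\log^3n)$, then $\ell_a^*\rightarrow_d\chi^2_{q-p+r}$.
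\item The rate in (i) is sharp. Let the blocks have equal length, $Q\to\infty$, and $k/n^{1/2}\to\vartheta\in(0,\infty)$. There is a model satisfying B.1--B.4 with $d=1$ in which $\ell_a^*\rightarrow_d(Z+\vartheta)^2$, where $Z\sim N(0,1)$.
\end{enumerate}
\end{theorem}

The rate in (i) is the one familiar from parametric likelihood theory (Portnoy, 1988), and neither rate involves $Q$. Part (ii) applies to testing $\beta=0$ in logistic regression, where $\psi_t(u)=y_t-(1+e^{-u})^{-1}$. There B.1 holds if, with probability tending to one, $\|X\|+\|X\eta_0\|\le Cn^{1/2}$ and every submatrix of $\lceil n/2\rceil$ rows of $X$ has smallest singular value at least $c_0n^{1/2}$. Indeed, for $\eta,\eta'\in\mathcal N$, Markov's inequality bounds both $|x_t^\top\eta|$ and $|x_t^\top\eta'|$ by a constant for half of the indices. On that range the slope of $\psi_t$ is bounded away from zero.

\section{Bartlett-type correction in proportional dimension}\label{sec:bart}

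We return to model \eqref{eq:lin} and drop the requirement $h\to0$. Let $e=R\varepsilon$. This is the vector of least squares residuals under $H_0$, so it is observed. Define
\[
\Sigma_R=\sum_iV^\top P_iR\Omega RP_iV,\qquad \Lambda=\sum_iV^\top P_iHP_iV .
\]
The matrix $\Lambda$ averages the block leverages in the directions of the instruments, and $0\preceq\Lambda\preceq hI$. We now require short blocks.
\begin{enumerate}
\item[A.3] $\mu^2(M+n^{1/2})\to0$ and $\limsup\|\Lambda\|<1$.
\end{enumerate}
When $\mu^2$ is of order $M/n$, the first requirement is $M=o(n^{1/2})$. This includes the block lengths allowed by assumption A.7 of Wang and Polonik (2019).

\begin{theorem}\label{thm:prop}
In model \eqref{eq:lin}, suppose that A.1 and A.3 hold and that $a=o(Q)$. Then, with $S=V^\top\varepsilon$,
\[
\ell_a^*=S^\top\Sigma_R^{-1}S+o_p(1),\qquad \Sigma^{-1/2}S\rightarrow_dN(0,I).
\]
If A.2 also holds and $\Lambda\to0$, then $\ell_a^*\rightarrow_d\chi^2_d$. Conversely, if $\Omega$ is a multiple of the identity and $\Lambda\not\to0$, then for every $\alpha\in(0,1)$,
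\[
\liminf_n P(\ell_a^*\le\chi^2_{d,1-\alpha})<1-\alpha .
\]
\end{theorem}

Thus even the unadjusted profile statistic is bounded in probability, and the convex hull constraint is asymptotically inactive. The coverage error arises because the likelihood studentizes with $\Sigma_R$ when it should use $\Sigma$. No tuning parameter of order $o(Q)$ changes this.

A correction requires estimates of both matrices. For the first, take
\[
\widehat\Sigma_R=\sum_iV^\top P_iee^\top P_iV .
\]
For the second, we use a banded version of the minimum norm quadratic unbiased estimator of Rao (1970). Related estimators were used with many controls by Cattaneo, Jansson and Newey (2018) for heteroskedastic errors, and by D'Adamo (2018) for clustered errors. Let $L=\lceil n^{1/5}\rceil$ and
\[
\mathcal S=\{RAR:\ A=A^\top,\ A_{st}=0\text{ for }|s-t|>L\}.
\]
Write $V^j$ for the $j$th column of $V$. Let $K^{jl}$ be the projection of $\{V^j(V^l)^\top+V^l(V^j)^\top\}/2$ onto $\mathcal S$ in the Frobenius inner product, and set
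\[
\widehat\Sigma_{jl}=e^\top K^{jl}e,\qquad \kappa=\max_{j,l}\|K^{jl}\|_F .
\]
Like $h$, $\mu$ and $\Lambda$, the number $\kappa$ can be computed from the design and the blocks. Let $\hat\lambda_1,\dots,\hat\lambda_d$ be the eigenvalues of $\widehat\Sigma_R^{-1}\widehat\Sigma$, taken to be one if either matrix is not positive definite. Let $\hat c_{1-\alpha}$ be the $1-\alpha$ quantile of $\sum_j\hat\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables.

\begin{theorem}\label{thm:corr}
Under the conditions A.1, A.3, $a=o(Q)$ and $\kappa\to0$,
\[
P(\ell_a^*\le\hat c_{1-\alpha})\to1-\alpha\qquad\text{for every }\alpha\in(0,1).
\]
If $d=1$, then $(\widehat\Sigma_R/\widehat\Sigma)\,\ell_a^*\rightarrow_d\chi_1^2$.
\end{theorem}

For $d=1$ the correction has the multiplicative form of a Bartlett correction, although here it acts at first order. Some condition on the design is needed to estimate $\Sigma$. To see this, let $n$ be even, fix a unit vector $u_0\in\R^{n/2}$, and let the range of $R$ be spanned by $V=(u_0,0)$ and the vectors $(u,u)$ with $u\perp u_0$. Take independent normal errors with variance $1+\rho$ in the first half of the sample and $1-\rho$ in the second. Then $e$ consists of one $N(0,1+\rho)$ coordinate and independent noise whose law is free of $\rho$. Hence no function of $e$ estimates $\Sigma=1+\rho$ consistently.

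\section{Application to stochastic regressors}\label{sec:app}

We now express the design conditions as rates. Call a random matrix \emph{regular Gaussian} if its entries are jointly centred Gaussian and their covariance matrix has all eigenvalues in $[c_0,C]$. This holds when the rows form a stationary Gaussian series whose spectral density matrix is uniformly bounded above and below. Assume that
\begin{equation}\label{eq:design}
v=X\Pi+\zeta,\qquad\text{where $\zeta$ is regular Gaussian and independent of $X$.}
\end{equation}
Unless stated otherwise, $X$ is any matrix of rank $k$. It may contain trends, seasonal terms, dummies or persistent series.

\begin{theorem}\label{thm:design}
Assume \eqref{eq:lin} and \eqref{eq:design}, with $\limsup k/n<1$ and $a=o(Q)$. Suppose that A.1 holds conditionally on $(v,X)$, with nonrandom constants. Suppose also that $Q=o(n)$ or that $\Omega$ is diagonal.
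\begin{enumerate}[(i)]
\item If $k=o(n)$, $M=o(n)$ and $X$ is regular Gaussian, then $\ell_a^*\rightarrow_d\chi_d^2$.
\item If $k=o(n)$ and $M=o(n^{1/2})$, then $\ell_a^*\rightarrow_d\chi_d^2$ for arbitrary $X$.
\item If $M=o(n^{1/2})$, then $P(\ell_a^*\le\hat c_{1-\alpha})\to1-\alpha$ for arbitrary $X$.
\item Let $M=o(n^{1/2})$ and $k/n\to\gamma\in(0,1)$. Suppose that the rows of $X$ are i.i.d.\ centred nonsingular Gaussian vectors and that $\varepsilon$ is independent of $(v,X)$. Then the expansion of Theorem \ref{thm:prop} holds with
\begin{equation}\label{eq:haar}
\Sigma_R=(1-\gamma)^2\Sigma+\gamma(1-\gamma)\bar\sigma^2I+o_p(1),\qquad\bar\sigma^2=n^{-1}\tr\Omega .
\end{equation}
In particular, if $\Omega$ is a multiple of the identity, then $\ell_a^*\rightarrow_d\chi_d^2/(1-\gamma)$.
\end{enumerate}
\end{theorem}

Part (iv) shows that the rate $k=o(n)$ in (i) and (ii) is sharp. It is an empirical likelihood counterpart of the rescaled $\chi^2$ limit that Sur, Chen and Cand\`es (2019) found in logistic regression. With white noise errors, $d=1$ and $\gamma=1/2$, a nominal $95\%$ region has limiting coverage of about $83\%$. For $d=1$ and general errors, the statistic is inflated by the factor
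\[
\frac{1}{(1-\gamma)(1-\gamma+\gamma\bar\sigma^2/\Sigma)} .
\]
This factor increases with $\Sigma/\bar\sigma^2$, so positive dependence of the scores makes the under-coverage worse. Taking $M=1$ and independent errors in Theorem \ref{thm:design} gives the corresponding results for the ordinary profile empirical likelihood of Owen (1991).

\section{Conclusion}

In the models studied here, the number of blocks does not limit the number of nuisance parameters. When the block leverage is small, the convex hull constraint acts only in the $d$ directions that remain after profiling. Wilks' theorem fails for other reasons: bias at $k\asymp n^{1/2}$ for general equations, and leverage at $k\asymp n$ in exogenous regression. An adjustment with $a=o(Q)$ repairs neither failure, while the second can be repaired by recalibration.

Our results do not cover overlapping blocks, growing $d$, or nonlinear equations in proportional dimension. We also do not know whether the logarithmic factor in Theorem \ref{thm:nonlin}(ii) is needed, or whether Theorem \ref{thm:prop} extends to long blocks.

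\section{Proofs}\label{sec:proofs}

Fix $z>0$ and let $\cW_z=\{w\in(0,\infty)^Q:\phi(w)\le z\}$. On $\cW_{z+1}$, every summand of $\phi$ is at most $z+1$. Hence there is $\tau\in(0,1)$, depending only on $z$, with $\tau\le w_i\le1/\tau$. On this range, $2(w_i-1-\log w_i)\ge\tau^2(w_i-1)^2$. With $b=(z+1)^{1/2}/\tau$ and $b_1=2b/\tau$, we therefore have
\begin{equation}\label{eq:ball}
\tau\le w_i\le1/\tau,\qquad\|w-\one\|\le b,\qquad\|\nabla\phi(w)\|\le b_1\qquad(w\in\cW_{z+1}).
\end{equation}
These constants do not depend on $Q$. A segment that starts in $\cW_z$ must travel a distance of at least $1/b_1$ to leave $\cW_{z+1}$. Thus
\begin{equation}\label{eq:lip}
w\in\cW_z,\ \|w'-w\|\le1/b_1\quad\Longrightarrow\quad w'\in\cW_{z+1},\quad\phi(w')\le\phi(w)+b_1\|w'-w\| .
\end{equation}
Throughout, we write $\delta=w-\one$, $W=\sum_iw_iP_i$ and $D=W-I=\sum_i\delta_iP_i$.

\begin{proof}[Proof of Lemma \ref{lem:adj}]
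Suppose that $\sum_{i\le Q}w_iT_i=0$. Give block $i$ the weight $(1-a/Q)w_i+a/Q$, and give $T_{Q+1}$ the weight one. These weights satisfy the constraint in \eqref{eq:def}, and by convexity their cost is at most $\phi(w)$. Hence $\ell_a\le\ell_0$.

For the second inequality, we may assume that $\ell_a<z$. By enlarging $C_z$, we may also assume that $a/Q$ is below any given constant depending on $z$. Let $(w,w_{Q+1})$ be feasible with cost at most $z$, and put $s=aw_{Q+1}/Q\le a/(\tau Q)$. Then $w'=(w-s\one)/(1-s)$ satisfies $\sum_{i\le Q}w_i'T_i=0$, and
\[
\|w'-w\|=\frac{s}{1-s}\|w-\one\|\le2sb .
\]
By \eqref{eq:lip}, $w'$ is positive and $\ell_0\le\phi(w)+2bb_1a/(\tau Q)$. Taking the infimum over the weights proves the inequality. Taking the infimum over $\eta$ gives the profile versions.
\end{proof}

The next lemma replaces the usual expansion of the Lagrange multiplier.

\begin{lemma}\label{lem:pert}
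Let $Y^\top Y\succeq\sigma^2I$, and let $F:\cW_{z+1}\to\R^d$ be continuous with $\|F(w)-Y^\top w\|\le\epsilon$ for all $w$. Put $\ell_F=\inf\{\phi(w):w\in\cW_{z+1},\ F(w)=0\}$. Then
\[
|\ell_F\wedge z-\ell(Y)\wedge z|\le C_z\,\epsilon/\sigma .
\]
\end{lemma}

\begin{proof}
We may assume that $\epsilon/\sigma\le1/b_1$. Let $A=Y(Y^\top Y)^{-1}$, so that $Y^\top A=I$ and $\|A\|\le1/\sigma$.

If $w\in\cW_z$ and $F(w)=0$, then $w'=w-AY^\top w$ satisfies $Y^\top w'=0$ and $\|w'-w\|\le\epsilon/\sigma$. By \eqref{eq:lip}, $\ell(Y)\le\phi(w)+b_1\epsilon/\sigma$.

Conversely, let $w\in\cW_z$ and $Y^\top w=0$. For $\|u\|\le\epsilon$, we have $w+Au\in\cW_{z+1}$. The continuous map
\[
u\mapsto u-F(w+Au)=Y^\top(w+Au)-F(w+Au)
\]
sends the ball $\{\|u\|\le\epsilon\}$ into itself. By Brouwer's theorem it has a fixed point, at which $F(w+Au)=0$. Hence $\ell_F\le\phi(w)+b_1\epsilon/\sigma$.
\end{proof}

The following two lemmas are standard in substance. We include proofs because we need them for triangular arrays.

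\begin{lemma}\label{lem:quad}
Suppose that $S=\sum_iY_i=O_p(1)$, $(Y^\top Y)^{-1}=O_p(1)$ and $\max_i\|Y_i\|=o_p(1)$. Then $\ell(Y)=S^\top(Y^\top Y)^{-1}S+o_p(1)$.
\end{lemma}

\begin{proof}
Let $u=Y(Y^\top Y)^{-1}S$. Then $\max_i|u_i|=o_p(1)$ and $\sum_iu_i=\sum_iu_i^2=S^\top(Y^\top Y)^{-1}S$. The weights $\one-u$ are feasible with probability tending to one, and their cost is $\sum_iu_i^2+o_p(1)$. Any feasible $w$ has $\sum_iw_iu_i=0$. Summing the inequalities $\log\{w_i(1+u_i)\}\le w_i(1+u_i)-1$ therefore gives
\[
\phi(w)\ge2\sum_i\log(1+u_i)=\sum_iu_i^2+o_p(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mix}
Under A.1, the following hold.
\begin{enumerate}[(i)]
\item $|\Omega_{st}|\le C(1+|s-t|)^{-3}$. In particular, $\|\Omega\|\le C$.
\item $\Var(\varepsilon^\top A\varepsilon)\le C\|A\|_F^2$ for every matrix $A$. In particular, $\E(u^\top\varepsilon)^4\le C\|u\|^4$.
\item If $\|u\|=1$ and $\|u\|_\infty\to0$, then $u^\top\varepsilon/(u^\top\Omega u)^{1/2}\rightarrow_dN(0,1)$.
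\end{enumerate}
\end{lemma}

\begin{proof}
We use Davydov's inequality (Doukhan, 1994, Section 1.2). If $U_1$ and $U_2$ are functions of the errors before and after a gap of length $j$, and $1/p_1+1/p_2<1$, then
\[
|\Cov(U_1,U_2)|\le8\,\alpha_\varepsilon(j)^{1-1/p_1-1/p_2}\|U_1\|_{L^{p_1}}\|U_2\|_{L^{p_2}} .
\]
Monotonicity and A.1 give $\alpha_\varepsilon(j)^{1-1/c}=O(j^{-3})$, and (i) follows.

For (ii), order four time indices and let $j$ be the largest gap between neighbours. The inequality bounds their fourth cumulant by $C\alpha_\varepsilon(j)^{1-1/c}$ for $j\ge1$, and the cumulant is bounded for $j=0$. With one index fixed, there are $O\{(1+j)^2\}$ quadruples with largest gap $j$. The absolute cumulants are therefore summable over any three indices, uniformly in the fourth. For symmetric $A$,
\[
\Var(\varepsilon^\top A\varepsilon)=2\tr(A\Omega A\Omega)+\sum_{s,t,s',t'}A_{st}A_{s't'}\,\mathrm{cum}(\varepsilon_s,\varepsilon_t,\varepsilon_{s'},\varepsilon_{t'}).
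\]
Now use $2|A_{st}A_{s't'}|\le A_{st}^2+A_{s't'}^2$. A general $A$ can be symmetrized.

For (iii), choose integers $m,J\to\infty$ so slowly that $Jm\|u\|_\infty^2\to0$ and $J\alpha_\varepsilon(m)\to0$. Cut $\{1,\dots,n\}$ into $J$ intervals, on each of which $\sum u_t^2\le2/J$, and delete the last $m$ indices of each interval. The deleted part of $u^\top\varepsilon$ has variance $o(1)$. The characteristic function of the sum of the $J$ remaining pieces differs by $O\{J\alpha_\varepsilon(m)\}$ from the product of their characteristic functions. By (i), their variances add up to $u^\top\Omega u+o(1)$. By (ii), their fourth moments add up to $O(1/J)$. Lyapunov's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
By Lemma \ref{lem:adj}, we may take $a=0$. We may also assume that $b\sqrt h\le1/2$, since otherwise the bound holds with $C_z=2bz$.

We first eliminate $\eta$. Fix positive weights and put $H_w=X(X^\top WX)^{-1}X^\top$. The matrices $(v,X)$ and $(V,X)$ have the same column space. The constraint $\sum_iw_iT_i(\beta_0,\eta)=0$ is therefore equivalent to
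\[
X^\top W\{\varepsilon-X(\eta-\eta_0)\}=0,\qquad V^\top W\{\varepsilon-X(\eta-\eta_0)\}=0 .
\]
The first equation has a unique solution, given by $X(\eta-\eta_0)=H_wW\varepsilon$. Hence
\[
\ell_0^*=\inf\{\phi(w):F(w)=0\},\qquad F(w)=V^\top W(\varepsilon-H_wW\varepsilon).
\]
Since $H_wWH=H$ and $H_wR=0$, we have $\varepsilon-H_wW\varepsilon=e-H_wDe$, where $e=R\varepsilon$. Since also $V^\top H_w=0$,
\begin{equation}\label{eq:F}
F(w)=V^\top We-V^\top DH_wDe .
\end{equation}

Next we expand $F$ in powers of $\delta$. Write $H=UU^\top$ with $U^\top U=I$. On $\cW_{z+1}$,
\[
\|U^\top DU\|^2\le\|DU\|^2=\Big\|\sum_i\delta_i^2U^\top P_iU\Big\|\le hb^2\le1/4 .
\]
Thus $H_w=U(I+U^\top DU)^{-1}U^\top=\sum_{j\ge0}(-HD)^jH$. Also, $V^\top We=Y^\top w-V^\top DH\varepsilon$. It follows that
\begin{equation}\label{eq:series}
F(w)-Y^\top w=-V^\top DH\varepsilon+\sum_{j\ge1}(-1)^jV^\top(DH)^jDR\varepsilon .
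\end{equation}

We bound each term through its array of coefficients. The $j$th term of the series is, up to sign,
\[
\sum_{i_1,\dots,i_{j+1}}\delta_{i_1}\cdots\delta_{i_{j+1}}\,\Gamma_{i_1\cdots i_{j+1}},\qquad
\Gamma_{i_1\cdots i_{j+1}}=V^\top P_{i_1}H\cdots P_{i_j}HP_{i_{j+1}}R\varepsilon .
\]
By the Cauchy--Schwarz inequality, its norm is at most $b^{j+1}(\sum\|\Gamma_{i_1\cdots i_{j+1}}\|^2)^{1/2}$, simultaneously for all $\|\delta\|\le b$. Because $\|HP_i\|^2\le h$, every matrix $A$ with $n$ rows satisfies
\begin{equation}\label{eq:contract}
\sum_i\|P_iA\|_F^2=\|A\|_F^2,\qquad\sum_i\|HP_iA\|_F^2\le h\|A\|_F^2 .
\end{equation}
Apply the first relation to the index $i_{j+1}$, and then the second to $i_j,\dots,i_1$ in turn. This gives
\[
\E\sum\|\Gamma_{i_1\cdots i_{j+1}}\|^2\le\|\Omega\|\sum\|P_{i_{j+1}}HP_{i_j}\cdots HP_{i_1}V\|_F^2\le\|\Omega\|\,h^jd .
\]
In the same way, $\E\sum_i\|V^\top P_iH\varepsilon\|^2\le\|\Omega\|hd$. Summing the terms of \eqref{eq:series}, we obtain
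\[
\E\sup_{w\in\cW_{z+1}}\|F(w)-Y^\top w\|\le\sqrt{d\|\Omega\|}\,\Big(b\sqrt h+\sum_{j\ge1}b^{j+1}h^{j/2}\Big)\le(b+2b^2)\sqrt{d\|\Omega\|h}.
\]
Lemma \ref{lem:pert}, applied on the event $\{Y^\top Y\succeq\sigma^2I\}$, now gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wilks}]
(i) First let $\xi=0$. The $(j,l)$ entry of $Y^\top Y$ is $\varepsilon^\top A^{jl}\varepsilon$, where
\begin{equation}\label{eq:Ajl}
A^{jl}=\sum_iP_iV^j(V^l)^\top P_i,\qquad\|A^{jl}\|_F^2=\sum_i\|P_iV^j\|^2\|P_iV^l\|^2\le\mu^2 .
\end{equation}
By Lemma \ref{lem:mix}(ii) and A.2, $Y^\top Y=\Sigma_B+o_p(1)=\Sigma+o_p(1)$. The same lemma gives $\sum_i\E\|Y_i\|^4\le C\mu^2$, so $\max_i\|Y_i\|=o_p(1)$. We have $c_0I\preceq\Sigma\preceq CI$ and $\max_t\|V_t\|\le\mu$. Lemma \ref{lem:mix}(iii) and the Cram\'er--Wold device therefore give $\Sigma^{-1/2}V^\top\varepsilon\rightarrow_dN(0,I)$. By Lemma \ref{lem:quad},
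\[
\ell(Y)=\|\Sigma^{-1/2}V^\top\varepsilon\|^2+o_p(1).
\]
Theorem \ref{thm:oracle} with $\sigma^2=c_0/2$ shows that $\ell_a^*\wedge z-\ell(Y)\wedge z=o_p(1)$ for every $z$. Since $\ell(Y)=O_p(1)$, the truncation can be removed.

A shift $V\xi$ keeps the second moment matrix of the errors bounded. It adds $\xi$ to $\sum_iY_i$ and changes $Y$ by at most $\mu\|\xi\|$ in Frobenius norm. The same argument therefore applies.

(ii) By Lemma \ref{lem:mix}(i), the covariance between different $Y_i$ is $O(\max_t\|V_t\|^2)$. By Lemma \ref{lem:mix}(iii), $Y\rightarrow_dZ$, and $Z$ has rank $d$ almost surely. Lemma \ref{lem:pert} with linear $F$ shows that $\ell(\cdot)\wedge z$ is continuous at every matrix of rank $d$. Hence $\ell(Y)\wedge z\rightarrow_d\ell(Z)\wedge z$. Theorem \ref{thm:oracle} with $\sigma$ arbitrarily small transfers this limit to $\ell_0^*\wedge z$, for every $z$. The last assertion is \eqref{eq:wendel}.
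\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlin}]
We again eliminate $\eta$ first. Put $f_w(\eta)=\sum_iw_i\sum_{t\in B_i}f_t(\eta)$. Let $G$ be the $k\times Q$ matrix with columns $\sum_{t\in B_i}f_t(\eta_0)$, so that $f_w(\eta_0)=Gw$. By B.2,
\begin{equation}\label{eq:G}
\sup_{w\in\cW_{z+1}}\|Gw\|\le\|G\one\|+b\|G\|_F=O_p\{(nk)^{1/2}\}.
\end{equation}
By B.1 and \eqref{eq:ball}, with probability tending to one,
\begin{equation}\label{eq:mono}
\{f_w(\eta)-f_w(\eta')\}^\top(\eta'-\eta)\ge\tau c_0n\|\eta-\eta'\|^2\qquad(\eta,\eta'\in\mathcal N,\ w\in\cW_{z+1}).
\end{equation}
Since $k=o(n)$, it follows that $f_w(\eta)^\top(\eta-\eta_0)<0$ on the boundary of $\mathcal N$, for all such $w$. By Brouwer's theorem, $f_w$ has a zero $\eta(w)$ in the interior of $\mathcal N$.

This is the only zero in $\R^k$. If $\eta'$ were another, then $f_w(\cdot)^\top\{\eta'-\eta(w)\}$ would be monotone along the segment joining them and zero at both ends. It would vanish on the whole segment, contrary to \eqref{eq:mono}. From \eqref{eq:G} and \eqref{eq:mono} we also get
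\begin{align}
\sup_{w}\|\eta(w)-\eta_0\|&=O_p\{(k/n)^{1/2}\},\label{eq:rate}\\
\tau c_0n\|\eta(w)-\eta(w')\|&\le\|f_{w'}(\eta(w))-f_w(\eta(w))\|.\label{eq:stab}
\end{align}
In particular, $\eta(w)$ is continuous. Thus $\ell_0^*\wedge z=\ell_F\wedge z$ for the continuous function
\[
F(w)=n^{-1/2}\sum_iw_i\sum_{t\in B_i}m_t(\eta(w)).
\]
By B.3 and Lemmas \ref{lem:adj}, \ref{lem:pert} and \ref{lem:quad}, parts (i) and (ii) will follow once we show that $\sup_{\cW_{z+1}}\|F(w)-Y^\top w\|=o_p(1)$.

(i) As in \eqref{eq:G}, B.4 gives $\sup_w\|\sum_iw_i\sum_{t\in B_i}\dot m_t\|_F=O_p\{(nk)^{1/2}\}$. By \eqref{eq:rate}, the linear term in the expansion of $F(w)-Y^\top w$ is $O_p(k/n^{1/2})$, uniformly in $w$. Since $w_i\le1/\tau$, B.4 gives the same bound for the remainder.

(ii) Let $\chi(w)\in\R^n$ have entries $\psi_t(x_t^\top\eta(w))-\psi_t(x_t^\top\eta_0)$. This vector depends only on $X$ and the $\psi_t$, and
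\[
F(w)-Y^\top w=n^{-1/2}\zeta^\top W\chi(w),\qquad\sup_w\|\chi(w)\|=O_p(k^{1/2}).
\]
The vector on the right of \eqref{eq:stab} equals $G(w'-w)+X^\top(W'-W)\chi(w)$. Also, $\|\chi(w)-\chi(w')\|\le C\|X\|\|\eta(w)-\eta(w')\|$. Combining these facts gives
\[
\|W\chi(w)-W'\chi(w')\|\le N(w-w'),\qquad N(u)=A_n\big(n^{-1/2}\|Gu\|+k^{1/2}\|u\|_\infty\big),
\]
where $A_n=O_p(1)$ depends only on $X$ and the $\psi_t$. Condition on these quantities. By B.5, each coordinate of $\zeta^\top W\chi(w)$ then has sub-Gaussian increments with respect to a constant multiple of the norm $N$. Put
\[
\nu=A_n\big[n^{-1/2}\|G\|_F+\{2k\log(2Q)\}^{1/2}\big]=O_p\{(k\log n)^{1/2}\}.
\]
Then $N(u)\le\nu\|u\|$, and $\E N(Z)\le\nu$ for a standard normal vector $Z\in\R^Q$.

Let $\mathcal H(s)$ be the logarithm of the smallest number of $N$-balls of radius $s$ that cover a Euclidean ball of radius $b$. The dual Sudakov inequality states that $\mathcal H(s)\le C\{b\,\E N(Z)/s\}^2$ (Ledoux and Talagrand, 1991, Section 3.3). A comparison of volumes gives $\mathcal H(s)\le Q\log(3b\nu/s)$ for $s\le b\nu$. Dudley's inequality (ibid., Chapter 11) bounds the expected oscillation of the process by $C\int_0^{b\nu}\mathcal H(s)^{1/2}ds$. Use the volume bound for $s\le b\nu/Q$ and the dual Sudakov bound for larger $s$. The integral is then at most $Cb\nu\log(2Q)$. The value of the process at $w=\one$ is $O_p(k^{1/2})$. Hence
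\[
\sup_{w\in\cW_{z+1}}\|F(w)-Y^\top w\|=O_p\{(k\log^3n/n)^{1/2}\}=o_p(1).
\]

(iii) Let $(y_t,x_t)\in\R^{1+k}$ be i.i.d.\ standard normal. Use the estimating functions $y_t-\beta+x_t^\top\eta$ and $x_t-\eta$, whose root is $(\beta_0,\eta_0)=0$. Conditions B.1--B.4 hold, and the $Y_i$ are independent $N(0,1/Q)$ variables. Solving for $\eta$ gives
\[
F(w)=Y^\top w+\frac{\|Gw\|^2}{n^{1/2}M\sum_iw_i}.
\]
The entries of $G$ are independent $N(0,M)$ variables. Thus $\|G\one\|^2=nk\{1+o_p(1)\}$ and $\|G\|^2=O_p\{M(k+Q)\}=o_p(nk)$. Moreover, $\sum_iw_i=Q+O(Q^{1/2})$ on $\cW_{z+1}$. Therefore
\[
F(w)=\sum_iw_i(Y_i+\vartheta/Q)+o_p(1)
\]
uniformly on $\cW_{z+1}$. Lemmas \ref{lem:adj}, \ref{lem:pert} and \ref{lem:quad} give the limit $(Z+\vartheta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
The identity \eqref{eq:F} holds whatever the value of $h$. Let $\widehat Y_i=V^\top P_ie$, so that $V^\top We=\widehat Y^\top w$. On $\cW_{z+1}$ we have $\|H_w\|\le1/\tau$, $\|DV\|\le b\mu$ and $\|De\|\le b\max_i\|P_ie\|$. Hence
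\begin{equation}\label{eq:crude}
\sup_{w\in\cW_{z+1}}\|F(w)-\widehat Y^\top w\|\le\tau^{-1}b^2\mu\max_i\|P_ie\| .
\end{equation}
By Lemma \ref{lem:mix}, $\|P_ie\|^2=\varepsilon^\top RP_iR\varepsilon$ has mean at most $CM$ and variance at most $C|B_i|$. The variances add up to at most $Cn$, so
\[
\max_i\|P_ie\|^2\le CM+O_p(n^{1/2}).
\]
By A.3, the right side of \eqref{eq:crude} is $o_p(1)$. So is $\max_i\|\widehat Y_i\|\le\mu\max_i\|P_ie\|$.

The $(j,l)$ entry of $\widehat Y^\top\widehat Y=\widehat\Sigma_R$ is $\varepsilon^\top RA^{jl}R\varepsilon$. By \eqref{eq:Ajl} and Lemma \ref{lem:mix}(ii),
\begin{equation}\label{eq:SR}
\widehat\Sigma_R=\Sigma_R+o_p(1),\qquad CI\succeq\Sigma_R\succeq c_0\sum_iV^\top P_iRP_iV=c_0(I-\Lambda).
\end{equation}
Finally, $\sum_i\widehat Y_i=V^\top\varepsilon=S$, and $\Sigma^{-1/2}S\rightarrow_dN(0,I)$ by Lemma \ref{lem:mix}(iii). Lemmas \ref{lem:adj}, \ref{lem:pert} and \ref{lem:quad} now give the expansion of $\ell_a^*$.

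Write $R\Omega R-\Omega=-H\Omega R-\Omega H$, and note that $\sum_i\|HP_iV\|_F^2=\tr\Lambda$. The Cauchy--Schwarz inequality gives
\[
\|\Sigma_R-\Sigma_B\|\le2\|\Omega\|(d\tr\Lambda)^{1/2}.
\]
Under A.2 and $\Lambda\to0$, the limit of $\ell_a^*$ is therefore $\chi^2_d$.

If $\Omega=\sigma^2I$, then $\Sigma=\sigma^2I$ and $\Sigma_R=\sigma^2(I-\Lambda)$. Along a subsequence on which $\Lambda\to\Lambda_0\ne0$, the limit of $\ell_a^*$ is $Z^\top(I-\Lambda_0)^{-1}Z$ with $Z\sim N(0,I)$. This exceeds $\|Z\|^2$ almost surely, which gives strict under-coverage at every level.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Fix $j,l$, and write $K=K^{jl}$ and $K_0=\{V^j(V^l)^\top+V^l(V^j)^\top\}/2$. Both matrices are unchanged by $A\mapsto RAR$. Hence $\widehat\Sigma_{jl}=\varepsilon^\top K\varepsilon$, and its variance is at most $C\kappa^2$.

Split $\Omega=\Omega_1+\Omega_2$, where $\Omega_1$ keeps the entries with $|s-t|\le L$. Since $K-K_0$ is orthogonal to $\mathcal S$,
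\[
\tr\{(K-K_0)\Omega_1\}=\tr\{(K-K_0)R\Omega_1R\}=0 .
\]
By Lemma \ref{lem:mix}(i), $\|\Omega_2\|_F^2\le CnL^{-5}\le C$ and $\|\Omega_2\|\le CL^{-2}$. Therefore
\[
|\E\widehat\Sigma_{jl}-\Sigma_{jl}|=|\tr\{(K-K_0)\Omega_2\}|\le C\kappa+CL^{-2}\to0 .
\]
Thus $\widehat\Sigma=\Sigma+o_p(1)$.

Every subsequence has a further subsequence on which $\Sigma$ and $\Sigma_R$ converge to positive definite limits. Along it, \eqref{eq:SR} shows that the ordered $\hat\lambda_j$ converge in probability to positive constants $\lambda_j$. Theorem \ref{thm:prop} gives $\ell_a^*\rightarrow_d\sum_j\lambda_jZ_j^2$. This law has a continuous distribution function that is strictly increasing on $(0,\infty)$, so $\hat c_{1-\alpha}$ converges in probability to its quantile. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
It suffices to verify the design conditions in probability. We may then pass to almost surely convergent subsequences and apply the earlier theorems conditionally on $(v,X)$.

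Condition first on $X$. For any matrix $A$, each entry of $\zeta^\top A\zeta$ has variance at most $C\|A\|_F^2$. If $A\succeq0$, then $c_0\tr(A)I\preceq\E\zeta^\top A\zeta\preceq C\tr(A)I$. Taking $A=R$ shows that the eigenvalues of $\zeta^\top R\zeta$ are of exact order $n$, with probability tending to one. We may take $V=R\zeta(\zeta^\top R\zeta)^{-1/2}$, and we bound the design quantities in turn.

The matrix $P_iR\zeta$ has at most $Md$ nonzero entries, which are Gaussian with covariance at most $CI$. Gaussian concentration and a union bound give
\begin{equation}\label{eq:d1}
\mu^2=O_p\{(M+\log n)/n\}.
\end{equation}

Next, $\E\sum_i\|HP_iR\zeta\|_F^2\le C\sum_i\|HP_i\|_F^2=Ck$. Also, $I-\Lambda=V^\top AV$ for $A=R(\sum_iP_iRP_i)R$. This matrix satisfies $0\preceq A\preceq I$ and
\[
\tr A=\sum_i\|P_iRP_i\|_F^2\ge\sum_tR_{tt}^2\ge(n-k)^2/n .
\]
Consequently, for some constant $c_1>0$,
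\begin{equation}\label{eq:d2}
\tr\Lambda=O_p(k/n),\qquad P(\|\Lambda\|\le1-c_1)\to1 .
\end{equation}

If $\Omega$ is diagonal, then $\Sigma=\Sigma_B$. In general, Lemma \ref{lem:mix}(i) bounds $\|\Sigma-\Sigma_B\|$ by $C\sum\|V_t\|^2(1+|s-t|)^{-3}$, where the sum is over pairs $s,t$ in different blocks. There are at most $2jQ$ such pairs at lag $j$, and each row of $R\zeta$ has bounded second moment. Hence
\begin{equation}\label{eq:d3}
\|\Sigma-\Sigma_B\|=O_p(Q/n).
\end{equation}

Let $E_1,\dots,E_m$ be an orthonormal basis of $\mathcal S$, where $m\le n(L+1)$. For columns $\zeta^j,\zeta^l$ of $\zeta$, the projection of $R\zeta^j(\zeta^l)^\top R$ onto $\mathcal S$ has squared norm $\sum_i\{(\zeta^j)^\top E_i\zeta^l\}^2$. The variances of these bilinear forms add up to at most $Cm$. By Bessel's inequality, their squared means add up to at most $\|\Cov(\zeta^j,\zeta^l)\|_F^2\le Cn$. Therefore
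\begin{equation}\label{eq:d4}
\kappa^2=O_p(L/n).
\end{equation}
Parts (ii) and (iii) follow from \eqref{eq:d1}--\eqref{eq:d4} and Theorems \ref{thm:prop} and \ref{thm:corr}.

For (i), it remains to show that $h\rightarrow_p0$. For unit vectors $u_1,u_2$, the Gaussian variable $u_1^\top Xu_2$ has bounded variance. Taking nets of the unit spheres gives, with probability tending to one,
\[
\|X\|\le Cn^{1/2},\qquad\max_i\|P_iX\|^2\le C(k+M+\log n).
\]
For a unit vector $u\in\R^k$, the vector $Xu$ has covariance at least $c_0I$. Bounding its density gives $P(\|Xu\|\le sn^{1/2})\le(Cs)^n$. Fix a small $s$, and take a net of the unit sphere of $\R^k$ with a sufficiently small fixed mesh. The net has $e^{o(n)}$ points, so the smallest singular value of $X$ is at least $sn^{1/2}/2$ with probability tending to one. Thus $h=O_p\{(k+M+\log n)/n\}$, and Theorem \ref{thm:wilks} applies.

For (iv), A.3 follows from \eqref{eq:d1} and \eqref{eq:d2}. The matrix $\Omega$ is now nonrandom, and the law of $R$ is rotation invariant. For a fixed unit vector $u$, we can therefore write
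\[
Ru=\varrho u+\{\varrho(1-\varrho)\}^{1/2}u',
\]
where $\varrho$ has the Beta$((n-k)/2,k/2)$ law and $u'$ is uniform on the unit sphere of $u^\perp$. A Lipschitz function on a unit sphere of dimension of order $n$ deviates from its mean by a fixed amount with probability exponentially small in $n$ (Ledoux and Talagrand, 1991, Section 1.1). Apply this to $\varrho$, $u^\top\Omega u'$ and $(u')^\top\Omega u'$. Their means are $1-k/n$, $0$ and $\bar\sigma^2+O(1/n)$. With
\[
\Delta=R\Omega R-(1-\gamma)^2\Omega-\gamma(1-\gamma)\bar\sigma^2I,
\]
it follows that $P(|u^\top\Delta u|>\epsilon)\le Ce^{-c_\epsilon n}$ for each $\epsilon>0$ and all large $n$, uniformly in $u$.

Take a $1/4$-net of the unit vectors supported on each block. These nets have at most $Q9^M=e^{o(n)}$ points in total, so $\max_i\|P_i\Delta P_i\|=o_p(1)$. Since
\[
\Big\|\sum_iV^\top P_i\Delta P_iV\Big\|\le\max_i\|P_i\Delta P_i\|
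\]
and $\Sigma_B=\Sigma+o_p(1)$, we obtain \eqref{eq:haar}. If $\Omega=\sigma^2I$, then $\Sigma_R=(1-\gamma)\Sigma+o_p(1)$, which gives the last claim.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\emph{An improved dimensional growth rate for empirical likelihood} (2026). Preprint, arXiv:2612.22418.

Bertail, P. (2006). Empirical likelihood in some semiparametric models. \emph{Bernoulli} 12, 299--331.

Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.

Chang, J., S. X. Chen, and X. Chen (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{J. Econometrics} 185, 283--304.

Chang, J., S. X. Chen, C. Y. Tang, and T. T. Wu (2021). High-dimensional empirical likelihood inference. \emph{Biometrika} 108, 127--147.

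Chen, J. and Y. Huang (2013). Finite-sample properties of the adjusted empirical likelihood. \emph{J. Nonparametr. Stat.} 25, 147--159.

Chen, J., A. M. Variyath, and B. Abraham (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.

Chen, S. X., L. Peng, and Y.-L. Qin (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96, 711--722.

D'Adamo, R. (2018). Cluster-robust standard errors for linear regression models with many controls. Preprint, arXiv.

Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.

Duchi, J. C., P. W. Glynn, and H. Namkoong (2021). Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46, 946--969.

Hjort, N. L., I. W. McKeague, and I. Van Keilegom (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

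Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.

Kim, Y. M., S. N. Lahiri, and D. J. Nordman (2013). A progressive block empirical likelihood method for time series. \emph{J. Amer. Statist. Assoc.} 108, 1506--1516.

Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} 25, 2084--2102.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Leng, C. and C. Y. Tang (2012). Penalized empirical likelihood and growing dimensional general estimating equations. \emph{Biometrika} 99, 703--716.

Matsushita, Y. and T. Otsu (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. \emph{Biometrika} 108, 661--674.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

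Owen, A. B. (1991). Empirical likelihood for linear models. \emph{Ann. Statist.} 19, 1725--1747.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

Qin, J. and J. Lawless (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65, 161--172.

Sur, P., Y. Chen, and E. J. Cand\`es (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175, 487--558.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 32, 1215--1221.

Wang, G. and W. Polonik (2019). Adjusted blockwise empirical likelihood ratio confidence region with proper finite sample coverage accuracy for weakly dependent data. Preprint, arXiv:1912.07699.

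Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.

Zhang, X. and X. Shao (2016). On the coverage bound problem of empirical likelihood methods for time series. \emph{J. R. Stat. Soc. Ser. B} 78, 395--421.
\par}

\end{document}
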